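# On distributed primal-dual subgradient methods: a sharp lower bound on the time between communications

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the distributed Lagrangian primal-dual subgradient algorithm of Zhu and Martínez. The weights are doubly stochastic and non-degenerate. The step-sizes are fixed in advance, non-summable and square-summable, and may differ among agents. Divide time into blocks over which the network is connected, and let $H_j$ be the step-size mismatch accumulated in block $j$. We prove that if $\sum_jH_j^2<\infty$, the algorithm fails on a scalar linear program. This covers every periodically connected network. The bound is attained by schedules with unequal step-sizes and increasingly rare communication. Under them, the unaveraged iterates approach the primal-dual optimal set of every inequality-constrained convex problem with compact local sets, a Slater vector and a known bound on the multipliers. For step-sizes of order $k^{-a}$, $1/2<a<1$, such a schedule can connect the network every $O(k^b)$ iterations if and only if $b\ge 2a-1$. For step-sizes of order $1/k$, it can do so every $O(k/\log^ck)$ iterations if and only if $c\le1$.

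## I. Introduction

Consensus-based optimization algorithms are usually analyzed as perturbations of centralized ones. Long pauses in communication and differences between step-sizes then appear as errors to be kept small. This paper concerns a basic algorithm that needs both in order to converge.

The distributed Lagrangian primal-dual subgradient (DLPDS) algorithm of Zhu and Martínez [1] alternates averaging with projected descent-ascent steps on local Lagrangians. Theorem 3.2 of [1] asserts that its iterates converge to a primal-dual solution on periodically connected networks. Section VI of [1] proposes two relaxations: unbounded intercommunication intervals, and agent-dependent step-sizes of bounded ratio. However, identical agents with equal step-sizes simply run the Arrow–Hurwicz method [2], which is known to cycle on linear programs. We ask whether any choice of network and step-sizes makes the algorithm work on all convex problems.

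A two-agent calculation suggests the answer. Suppose both estimates circle a saddle point with angular speed $\omega$, and one agent advances by $H$ more than the other before they average. The radius is then multiplied by $\cos(\omega H/2)$. Thus the oscillation should die out only when the squared mismatches have an infinite sum.

*Literature Review.* The DLPDS algorithm builds on [3] and [4]. The usual remedies for cycling are running averages [4], [5], extrapolated or perturbed evaluation points [6], [7], and strict convexity [8]. Persistent oscillations of saddle-point flows are described in [9]. Analyses of min-max methods with infrequent communication use curvature assumptions or extragradient steps [10], [11].

The closest result we know is by Shugart and Altschuler [12]. They make centralized descent-ascent converge on smooth unconstrained problems through step-sizes alone, and show that these must sometimes be negative and must differ between the two variables. Here the step-sizes are positive, each agent uses the same one for both variables, and the problems are non-smooth and constrained.

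Damping by averaging is itself not a new idea. It underlies Lookahead-Minmax [13] and amplitude death in oscillators with unequal frequencies [14]. We also borrow a cut argument from [15], the comparison of an algorithm with a limiting flow from [16], and the isometry of contraction semigroups on their limit sets from [17].

*Statement of Contributions.* First, we bound the error on a scalar linear program from below in terms of the accumulated mismatch (Theorem 3.1). The bound applies to balanced, non-degenerate networks and non-summable, square-summable step-sizes. In this class, no tuning repairs the DLPDS algorithm under periodic connectivity.

Second, we construct schedules under which the unmodified algorithm approaches the optimal set and finds the optimal value (Theorem 4.1). We assume convexity, compact local sets, Slater's condition and a known dual bound. Within the constructed family, the necessary condition of Theorem 3.1 is also sufficient for problems whose local sets intersect Hölder regularly. A slightly stronger condition suffices without any regularity.

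Third, we determine the smallest growth exponent of the intercommunication intervals for power-law and harmonic step-sizes (Corollary 4.1). Convergence always means convergence to the optimal set. We do not claim a single limit when there are several solutions.

## II. Problem formulation and assumptions

### A. Problem formulation

Agents $i\in V=\{1,\dots,N\}$, $N\ge2$, wish to solve
$$\min_x\ \sum_{i=1}^Nf^{[i]}(x)\quad\text{s.t.}\quad g(x)\le0,\quad x\in X:=\bigcap_{i=1}^NX^{[i]}.\tag{1}$$
The functions $f^{[i]}:\mathbb R^n\to\mathbb R$ and the components of $g:\mathbb R^n\to\mathbb R^m$ are convex. The sets $X^{[i]}$ are compact and convex. Put $\mathcal L^{[i]}(x,\mu)=f^{[i]}(x)+\mu^Tg(x)$ and $\mathcal L=\sum_i\mathcal L^{[i]}$. Let $p^*$ be the optimal value, and $X^*$ and $D^*$ the primal and dual optimal sets.

**Assumption 2.1 (Slater's condition and dual bound).** Some $\bar x\in X$ satisfies $g(\bar x)<0$, and the agents share a number $R>\max_{\mu\in D^*}\|\mu\|$.

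Such an $R$ can be obtained from any Slater vector [1], and we treat it as given. An *instance* consists of (1) and $R$, subject to Assumption 2.1. Set
$$M=\{\mu\ge0:\|\mu\|\le R\},\quad Z^{[i]}=X^{[i]}\times M,\quad Z=X\times M,\quad Z^*=X^*\times D^*,$$
and $F^{[i]}(x,\mu)=\partial_x\mathcal L^{[i]}(x,\mu)\times\{-g(x)\}$.

Write $z^{[i]}=(x^{[i]},\mu^{[i]})$. From $z^{[i]}(0)\in Z^{[i]}$, the DLPDS algorithm computes
$$v^{[i]}(k)=\sum_{i'}a^i_{i'}(k)z^{[i']}(k),\qquad z^{[i]}(k+1)=P_{Z^{[i]}}\big[v^{[i]}(k)-\alpha^{[i]}(k)D^{[i]}(k)\big],\tag{2}$$
with arbitrary $D^{[i]}(k)\in F^{[i]}(v^{[i]}(k))$. It estimates $p^*$ by $y^{[i]}(1)=Nf^{[i]}(x^{[i]}(0))$ and
$$y^{[i]}(k+1)=\sum_{i'}a^i_{i'}(k)y^{[i']}(k)+N\big(f^{[i]}(x^{[i]}(k))-f^{[i]}(x^{[i]}(k-1))\big).\tag{3}$$

### B. Network model

A *schedule* consists of matrices $A(k)=[a^i_{i'}(k)]$ and step-sizes $\alpha^{[i]}(k)>0$, chosen independently of the instance. All schedules are subject to the following assumption.

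**Assumption 2.2 (Balanced, non-degenerate weights).** Every $A(k)$ is doubly stochastic. For some $\eta>0$, all diagonal entries and all other non-zero entries are at least $\eta$.

The step-size condition of [1] will be invoked explicitly where needed.

**Assumption 2.3 (Step-sizes).** For every $i$, $\sum_k\alpha^{[i]}(k)=\infty$ and $\sum_k\alpha^{[i]}(k)^2<\infty$.

A time interval is *connected* if the union of the graphs of $A(k)$ over it is strongly connected. A schedule has *intervals $O(B(k))$* if, for some $C$, the interval $[k,k+CB(k)]$ is connected for all large $k$. Periodic connectivity corresponds to $B\equiv1$.

A *connected partition* is a sequence $0=k_0<k_1<\cdots$ such that every $[k_j,k_{j+1})$ is connected. Its *mismatches* are
$$H_j=\sum_{k=k_j}^{k_{j+1}-1}\max_{i,i'}\big|\alpha^{[i]}(k)-\alpha^{[i']}(k)\big|.$$

### C. Notions and notation

**Definition 2.1 (Universal schedule).** A schedule *solves* an instance if, for all initial states, all choices of subgradients and all $i,i'$,
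$$\|z^{[i]}(k)-z^{[i']}(k)\|\to0,\qquad \operatorname{dist}(z^{[i]}(k),Z^*)\to0,\qquad y^{[i]}(k)\to p^*.$$
It is *universal* if it solves every instance, in all dimensions.

For a stacked vector $u=(u^{[i]})_{i\in V}$, let $\hat u$ be the average of its blocks and $u^\perp=u-\mathbf 1\otimes\hat u$. Weight matrices act blockwise. Summing (3) gives
$$\hat y(k+1)=\sum_if^{[i]}(x^{[i]}(k)).\tag{4}$$
All states lie in the compact set $K=\operatorname{co}(\bigcup_iZ^{[i]})$. On $K$, each $F^{[i]}$ is monotone and bounded by a common constant $L$. We write $N_Z$ for the normal cone of $Z$.

## III. Case (i): square-summable mismatch

### A. Preliminaries

For $\omega>0$, let $\mathrm{LP}(\omega)$ be the instance with
$$n=m=1,\qquad f^{[i]}(x)=-\omega x,\qquad g(x)=\omega x,\qquad X^{[i]}=[-1,1],$$
and any $R>1$. Here $\mathcal L^{[i]}=\omega(\mu-1)x$. The unique primal-dual solution is $z^*=(0,1)$, and $p^*=0$. Put $\lambda=(1-\eta^2/N^3)^{1/2}$.

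### B. The lower bound

**Theorem 3.1 (Lower bound for the DLPDS algorithm).** Consider a schedule satisfying Assumption 2.3, and a connected partition with bounded mismatches. Choose $\omega>0$ with $\omega\sup_jH_j\le(1-\lambda)/16$. Run the algorithm on $\mathrm{LP}(\omega)$ from a common initial state $z_0\ne z^*$ sufficiently close to $z^*$.

(a) For all $j$,
$$\|\hat z(k_j)-z^*\|\ \ge\ \|z_0-z^*\|\exp\Big(-\frac{129\,\omega^2}{1-\lambda}\sum_{l<j}H_l^2\Big).$$

(b) If $\sum_jH_j^2<\infty$, then $\hat x(k)\not\to0$ and $\hat y(k)\not\to p^*$.

In particular, a universal schedule satisfying Assumption 2.3 has $\sum_jH_j^2=\infty$ for every connected partition.

**Remark 3.1.** If the blocks have length at most $B$, the Cauchy–Schwarz inequality gives $\sum_jH_j^2\le B\sum_{k,i}\alpha^{[i]}(k)^2$. Hence no periodically connected schedule satisfying Assumption 2.3 is universal.

**Remark 3.2.** The case $H_j\equiv0$ is the classical cycling phenomenon, for which we claim no novelty. It already shows that the conclusion of [1, Theorem 3.2] fails on $\mathrm{LP}(\omega)$ for every dual radius $R>1$. The proof of [1, Lemma 5.4] infers convergence from an estimate of the form $u(k+1)\le u(k)+o(1)$, which does not imply it.

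## IV. Case (ii): mismatch that is not square-summable

### A. Preliminaries

Fix any doubly stochastic matrix $W$ with positive diagonal and strongly connected graph. Fix $Q\ge2$ and positive vectors $d(0),\dots,d(Q-1)\in\mathbb R^N$ such that
$$\sum_qd(q)=Q\mathbf 1,\qquad d(q)^\perp\ne0\ \text{ for some }q.\tag{5}$$
For example, take $Q=2$ and $0<\epsilon<1$, and let
$$d(0)=(1+\epsilon,1,\dots,1),\qquad d(1)=(1-\epsilon,1,\dots,1).\tag{6}$$

An instance is *Hölder regular* if, for some $\kappa>0$ and $\theta\in(0,1]$,
$$\operatorname{dist}(x,X)\le\kappa\max_i\operatorname{dist}(x,X^{[i]})^\theta\quad\text{on }\operatorname{co}\Big(\bigcup_iX^{[i]}\Big).$$
This holds when the local sets are identical, as in $\mathrm{LP}(\omega)$, or when $X$ has an interior point [3].

### B. Staged schedules

Divide time into *windows* $[k_j,k_{j+1})$, $j\ge0$, with $k_0=0$. Set $A(k_j)=W$, and $A(k)=I$ at all other times. The *phase* of window $j$ is $j\bmod Q$.

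Group consecutive windows into *stages* $r=1,2,\dots$, and put $h_r=2^{-r}$. Stage $r$ has $J_r$ windows, where $J_r$ is a positive multiple of $Q$ and $J_rh_r\to\infty$. The schedule is *staged* if the following hold, uniformly over the windows of stage $r$ as $r\to\infty$.

- **(S1)** In a window of phase $q$, the step-sizes of agent $i$ add up to $h_rd^{[i]}(q)+o(h_r^2)$.
- **(S2)** One of two alternatives holds. In the first, all step-sizes are $o(h_r)$, and windows of the same stage and phase have identical lists of step-sizes. In the second, all step-sizes are $o(h_r^2)$.

The windows form a connected partition. By (5) and (S1), $H_j=O(h_r)$ in stage $r$, and $H_j\asymp h_r$ in at least one phase for large $r$. Therefore $\sum_jH_j^2=\infty$ if and only if $\sum_rJ_rh_r^2=\infty$.

**Theorem 4.1 (Convergence properties of staged schedules).** Consider a staged schedule.

(a) If $\liminf_rJ_rh_r^2>0$, it is universal.

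(b) It solves every Hölder regular instance if and only if $\sum_jH_j^2=\infty$.

**Corollary 4.1 (Sharp growth of the intercommunication intervals).**

(a) Let $1/2<a<1$ and $0\le b\le1$. A universal schedule with $\alpha^{[i]}(k)\asymp k^{-a}$ and intervals $O(k^b)$ exists if and only if $b\ge2a-1$.

(b) Let $c\ge0$. A universal schedule with $\alpha^{[i]}(k)\asymp1/k$ and intervals $O(k/\log^ck)$ exists if and only if $c\le1$.

When such a schedule exists, it can be built from any $W$ as above, with $\min_i\alpha^{[i]}(k)\ge(1-\epsilon)\max_i\alpha^{[i]}(k)$ for any prescribed $\epsilon\in(0,1)$.

**Remark 4.1.** In the schedule constructed for (b), one agent uses the step-sizes $(1\pm\epsilon)/(k+1)$ and all others use $1/(k+1)$. They communicate $O(\log^2k)$ times in the first $k$ iterations. For symmetric $W$, it meets the relaxed conditions of Sections VI-A and VI-B of [1]. By Theorem 3.1, neither relaxation alone admits a universal schedule.

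## V. Convergence analysis

Both proofs use a contraction estimate that does not depend on the length of a block. The argument is from [15].

**Lemma 5.1 (Contraction over a connected interval).** Let $\Phi$ be the product of the matrices $A(k)$ over a connected interval. Then $\|\Phi u\|\le\lambda\|u\|$ for every real or complex $u\perp\mathbf 1$.

*Proof.* It suffices to treat real unit vectors. The entries of $u$ span a range of at least $N^{-1/2}$. Hence they split into a lower and an upper group separated by at least $N^{-3/2}$. Averaging preserves this separation until an edge first joins the groups. For doubly stochastic $A$,
$$\|u\|^2-\|Au\|^2=\sum_i\sum_{i'<i''}a^i_{i'}a^i_{i''}(u_{i'}-u_{i''})^2.$$
At that first time, the right side is at least $\eta^2/N^3$. At all other times it is non-negative. ∎

### A. Proof of Theorem 3.1

Let $\iota=\sqrt{-1}$ and $\zeta^{[i]}=x^{[i]}+\iota(\mu^{[i]}-1)$. While the projections are inactive, (2) reads
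$$\zeta(k+1)=\operatorname{diag}\big(1+\iota\omega\alpha^{[i]}(k)\big)A(k)\zeta(k).\tag{7}$$
Along (7),
$$\max_i|\zeta^{[i]}(k)|\le\|z_0-z^*\|\prod_{k'\ge0}\big(1+\omega^2\max_i\alpha^{[i]}(k')^2\big)^{1/2},$$
and the product is finite. Take $z_0$ so close to $z^*$ that this bound is below $\min\{1,R-1\}$. Then the projections are never active.

In this subsection, normalize the norm of $\mathbb C^N$ so that $\|\mathbf 1\|=1$. Put
$$\beta_j=\omega H_j\le\frac{1-\lambda}{16},\qquad \chi_j=|\hat\zeta(k_j)|,\qquad e_j=\frac{\|\zeta(k_j)^\perp\|}{\chi_j}.$$

**Claim 1.** The transition matrix of (7) over block $j$ has the form $\pi(\Phi+E)$. Here $\Phi$ is the product of the weight matrices, $|\pi|\ge1$ and $\|E\|\le2\beta_j$. The mean $\psi$ of the entries of $(\Phi+E)\mathbf 1$ satisfies $|\psi|\ge1/2$ and $|\pi\psi|\ge\cos\beta_j$.

*Proof.* Let $\pi=\prod_k(1+\iota\omega\alpha^{[1]}(k))$, the product being over the block. Expand the transition matrix as a sum over paths of agents. A path $(i_k)$ contributes its weight in $\Phi$ times $\pi e^u$, where
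$$u=\sum_k\Big[\log\big(1+\iota\omega\alpha^{[i_k]}(k)\big)-\log\big(1+\iota\omega\alpha^{[1]}(k)\big)\Big].$$
The map $\alpha\mapsto\log(1+\iota\omega\alpha)$ is $\omega$-Lipschitz. Thus $|u|\le\beta_j$ and $|e^u-1|\le2\beta_j$. So $E$ is dominated entrywise in modulus by $2\beta_j\Phi$. This gives $\|E\|\le2\beta_j$ and $|\psi|\ge1/2$.

Every path also has $|\pi e^u|\ge1$, so $|\pi|\operatorname{Re}e^u\ge\cos\beta_j$. Since $\psi$ is a convex combination of the numbers $e^u$, the last bound follows. ∎

**Claim 2.** Part (a) holds.

*Proof.* We have $e_0=0$. Suppose $\chi_j>0$ and $e_j\le1$. Claim 1 and Lemma 5.1 give
$$\chi_{j+1}\ge|\pi|\chi_j(1-4\beta_j),\qquad\|\zeta(k_{j+1})^\perp\|\le|\pi|\chi_j(\lambda e_j+4\beta_j).\tag{8}$$
Consequently
$$e_{j+1}\le\frac{\lambda e_j+4\beta_j}{1-4\beta_j}\le\frac{1+\lambda}2e_j+8\beta_j\le1,\tag{9}$$
and these estimates hold for all $j$ by induction. Unrolling (9) and applying Young's convolution inequality yields
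$$\sum_{l<j}\beta_le_l\le\frac{16}{1-\lambda}\sum_{l<j}\beta_l^2.$$
Claim 1 also gives the sharper estimate
$$\chi_{j+1}\ge|\pi|\chi_j(|\psi|-2\beta_je_j)\ge\chi_j(1-4\beta_je_j)\cos\beta_j\ge\chi_j\exp(-8\beta_je_j-\beta_j^2).$$
Multiplying these inequalities proves (a). ∎

**Claim 3.** Part (b) holds.

*Proof.* Now $\inf_j\chi_j>0$, and $e_j\to0$ by (9). The estimates (8), with $1$ in place of $\lambda$, hold for every initial part of a block. Hence $|\hat\zeta(k)|$ is bounded away from zero and $\zeta(k)^\perp\to0$.

Suppose $\hat x(k)\to0$. Then $|\hat\mu(k)-1|$ is eventually bounded away from zero. The increments of $\hat\mu$ vanish, so $\hat\mu(k)-1$ eventually has a fixed sign. The dual components of the $v^{[i]}(k)$ equal $\hat\mu(k)+o(1)$. Therefore
$$\hat x(k+1)-\hat x(k)=-\frac\omega N\sum_i\alpha^{[i]}(k)\big(\hat\mu(k)-1+o(1)\big)$$
eventually has a fixed sign and is not summable. This is a contradiction. Finally, (4) gives $\hat y(k+1)=-N\omega\hat x(k)$. ∎

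### B. Proof of Theorem 4.1

Suppose first that $\sum_rJ_rh_r^2<\infty$. Then (S1) and $J_rh_r\to\infty$ imply Assumption 2.3, so Theorem 3.1 gives the "only if" part of (b).

For the remaining assertions, fix an instance and a run. The damping per window will be of order $h_r^2$, whereas the error in approximating the run by a flow may be much larger. We therefore compare the run with a delayed copy of itself, for which the error per window is $o(h_r^2)$.

Let $\mathbf z_j$ be the stacked state at time $k_j$, and $w_j=P_Z[\hat z(k_j)]$. Let $h(j)=h_r$ for $j$ in stage $r$, and define the clock $t_j=\sum_{l<j}h(l)$. Let $\delta(\mathbf z)$ be the distance from $\mathbf z$ to $\{\mathbf 1\otimes w:w\in Z\}$, so that $\delta(\mathbf z_j)=\|\mathbf z_j-\mathbf 1\otimes w_j\|$. Put
$$\rho_j=\sup_{l\ge j}\big(\delta(\mathbf z_l)+h(l)\big).$$
Constants $C$ do not depend on the window or the stage. By Lemma 5.1, with $\gamma=1-\lambda^2$,
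$$\|W\mathbf u\|^2\le\|\mathbf u\|^2-\gamma\|\mathbf u^\perp\|^2.\tag{10}$$

**Lemma 5.2 (Asymptotic agreement).** We have $\rho_j\to0$. For a Hölder regular instance, $\rho_j=O(h(j)^{\theta/2})$. For $k_j\le k\le k_{j+Q}$, all $z^{[i]}(k)$ and $v^{[i]}(k)$ lie within $C\rho_j$ of $w_j$.

*Proof.* Averaging and projection do not increase the distance to $\mathbf 1\otimes w_j$. The subgradient steps in $Q$ windows add at most $Ch(j)$. This proves the last assertion.

Let $\mathcal T\mathbf z$ be the projection of $W\mathbf z$ onto $\prod_iZ^{[i]}$, and set
$$\varphi(\mathbf z)=\gamma\|\mathbf z^\perp\|^2+\|\mathcal T\mathbf z-W\mathbf z\|^2.$$
By (10) and the projection inequality, $\delta(\mathcal T\mathbf z)^2\le\delta(\mathbf z)^2-\varphi(\mathbf z)$. Also $\|\mathbf z_{j+1}-\mathcal T\mathbf z_j\|\le Ch(j)$. Hence, for some $C_1>0$,
$$\delta(\mathbf z_{j+1})^2\le\delta(\mathbf z_j)^2-\varphi(\mathbf z_j)+C_1h(j).$$

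Define $\vartheta(h)=\max\{\delta(\mathbf z)^2:\mathbf z\in K^N,\ \varphi(\mathbf z)\le2C_1h\}$. The continuous function $\varphi$ vanishes only where $\delta$ does, so $\vartheta(h)\to0$ as $h\to0$. Moreover, $\|\mathbf z^\perp\|$ and all $\operatorname{dist}(\hat{\mathbf z},Z^{[i]})$ are at most $C\varphi(\mathbf z)^{1/2}$. Thus $\vartheta(h)=O(h^\theta)$ in the regular case.

In stage $r$, $\delta^2$ decreases by at least $C_1h_r$ per window while it exceeds $\vartheta(h_r)$. It never increases by more than $C_1h_r$. Since $J_rh_r\to\infty$, for large $r$ it ends the stage at or below $\vartheta(h_r)+C_1h_r$. It respects this bound throughout the next stage. ∎

Consider the operator
$$\mathcal A=\frac1N\sum_iF^{[i]}+N_Z\quad\text{on }Z.$$
Let $S(t)$ be the flow of $\dot w\in-\mathcal A(w)$. By the Appendix, $S(t)$ is non-expansive, its orbits are $L$-Lipschitz, and its equilibria form $Z^*$.

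**Lemma 5.3 (Tracking the flow).** For each $T>0$ there is $C_T$ such that
$$\|\mathbf z_l-\mathbf 1\otimes S(t_l-t_j)w_j\|\le C_T\sqrt{\rho_j}\qquad\text{whenever }0\le t_l-t_j\le T.$$

*Proof.* Put $w(s)=S(s-t_j)w_j$ and $V_l(u)=\frac1N\|\mathbf z_l-\mathbf 1\otimes u\|^2$. Let $l\ge j$ be a multiple of $Q$, and let $l'=l+Q$ and $h=h(l)$. Over the cycle of windows $l,\dots,l'-1$, the step-sizes of each agent add up to $Qh+O(h^2)$.

For $u\in Z$ and $b^{[i]}\in F^{[i]}(u)$, monotonicity gives
$$\|z^{[i]}(k+1)-u\|^2\le\|v^{[i]}(k)-u\|^2-2\alpha^{[i]}(k)\langle b^{[i]},v^{[i]}(k)-u\rangle+L^2\alpha^{[i]}(k)^2.$$
Sum over the agents and the cycle, and use Lemma 5.2:
$$V_{l'}(u)-V_l(u)\le-2Qh\langle\hat b,w_l-u\rangle+Ch\rho_j.$$
For almost every $s\in[t_l,t_{l'}]$, take $u=w(s)$ and choose the $b^{[i]}$ so that $-\dot w(s)-\hat b\in N_Z(w(s))$. Then $-\langle\hat b,w_l-u\rangle\le\langle\dot w(s),w_l-u\rangle$.

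The function $V_{l'}-V_l$ is affine with gradient $O(\rho_j)$. We may therefore replace its argument by $w(t_{l'})$ at a cost $Ch\rho_j$. Averaging over $s$ gives
$$(V_{l'}-V_l)(w(t_{l'}))\le\|w_l-w(t_l)\|^2-\|w_l-w(t_{l'})\|^2+Ch\rho_j.$$
Replacing $w_l$ by $\hat z(k_l)$ costs another $Ch\rho_j$. It turns the difference on the right into $V_l(w(t_l))-V_l(w(t_{l'}))$. Thus
$$V_{l'}(w(t_{l'}))\le V_l(w(t_l))+Ch\rho_j.$$
Sum over complete cycles. The initial distance and the incomplete cycles at the two ends contribute $O(\rho_j)$, by Lemma 5.2. ∎

Let $\Omega\subset Z$ be the set of cluster points of $\{w_j\}$. The next lemma shows that any oscillation in $\Omega$ can be detected in a dual coordinate on which the projection has no first-order effect.

**Lemma 5.4 (Oscillations appear in the multipliers).** Let $u\in\Omega$ and $\tau>0$ satisfy $S(\tau)u\ne u$. Write $S(t)u=(x(t),\mu(t))$. After relabeling the constraints, there is $\bar t\in(0,1)$ with $\dot\mu_1(\bar t+\tau)\ne\dot\mu_1(\bar t)$ such that, for $t\in\{\bar t,\bar t+\tau\}$,
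$$\frac{\big(P_M[\mu+\alpha g(x)]-\mu\big)_1}{\alpha}\to\dot\mu_1(t)\quad\text{as }\alpha\downarrow0\text{ and }K\ni(x,\mu)\to S(t)u.\tag{11}$$

*Proof. Step 1: the orbit is analytic.* Let $w_j\to u$ along a subsequence. Choosing $l$ with $t_l-t_j\to t$, Lemma 5.3 gives $S(t)u\in\Omega$. Choosing instead $l$ with $t_j-t_l\to t$, any cluster point $u'$ of these $w_l$ satisfies $S(t)u'=u$.

Thus $S(t)$ maps the compact set $\Omega\cup Z^*$ onto itself, and is an isometry there (see the Appendix). These isometries extend uniquely to affine isometries of the affine hull. The extensions form a continuous semigroup, so they are given by a matrix exponential. Hence the orbit of $u$ is real analytic. Also, $\|S(t+\tau)u-S(t)u\|$ and $\|S(t)u-z^*\|$, for $z^*\in Z^*$, are constant in $t$.

*Step 2: $\dot\mu$ is not $\tau$-periodic.* Otherwise $\mu(t+\tau)-\mu(t)$ is constant, hence zero by boundedness. Then $\|x(t+\tau)-x(t)\|$ is constant.

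Let $\phi_t$ be $\mathcal L(\cdot,\mu(t))/N$ plus the indicator function of $X$. The vectors $b=-\dot x(t)$ and $b'=-\dot x(t+\tau)$ are the least-norm subgradients of $\phi_t$ at $x(t)$ and $x(t+\tau)$. They satisfy $\langle b'-b,x(t+\tau)-x(t)\rangle=0$. So both subgradient inequalities between these points are equalities, and each of $b,b'$ is a subgradient at both points.

Uniqueness of the least-norm element gives $b=b'$. Thus $x(t+\tau)-x(t)$ is constant, hence zero. This contradicts $S(\tau)u\ne u$.

*Step 3: the projection.* Relabel so that $\dot\mu_1$ is not $\tau$-periodic. By analyticity, choose $\bar t\in(0,1)$ with $\dot\mu_1(\bar t+\tau)\ne\dot\mu_1(\bar t)$ and $\mu_1>0$ at both times. Unless $\|\mu(\cdot)\|\equiv R$, require also $\|\mu\|<R$ at both times.

At either time, write $\dot\mu=g(x)-\nu-\sigma\mu$. Here $\nu$ is normal to $\mathbb R^m_{\ge0}$ at $\mu$, $\sigma\ge0$, and $\sigma=0$ if $\|\mu\|<R$. With $z=(x,\mu)$, the vector $-\dot z-(0,\sigma\mu)$ is a value of the saddle operator of $\mathcal L/N$ over $X\times\mathbb R^m_{\ge0}$. That operator is monotone and has a zero at $z^*=(x^*,\mu^*)\in Z^*$. Therefore
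$$0=\langle-\dot z,z-z^*\rangle\ge\sigma\langle\mu,\mu-\mu^*\rangle.$$
Since $\|\mu^*\|<R$, this forces $\sigma=0$. Thus $\dot\mu_1(t)=g_1(x(t))$.

The projection $P_M$ takes the positive part and then rescales into the ball. If $\|\mu(t)\|<R$, there is no rescaling nearby, and (11) follows. If $\|\mu(\cdot)\|\equiv R$, then $\langle\mu(t),g(x(t))\rangle=\langle\mu(t),\dot\mu(t)\rangle=0$. In the limit considered in (11), we then have $\|\mu+\alpha g(x)\|^2\le R^2+o(\alpha)$. The rescaling factor is $1-o(\alpha)$, and (11) follows again. ∎

**Lemma 5.5 (Basic comparison relation).** Uniformly over windows $j,j'$ of stage $r$ with the same phase,
$$\|\mathbf z_{j'+1}-\mathbf z_{j+1}\|^2\le\|W(\mathbf z_{j'}-\mathbf z_j)\|^2+o(h_r^2).$$

*Proof.* After the initial averaging, the agents evolve separately. Fix one agent, and let $\bar\alpha$ be the largest step-size in the stage.

Under the first alternative in (S2), pair the steps of the two windows. By monotonicity, a pair of steps of size $\alpha$ increases the squared distance by at most $4L^2\alpha^2$. The total is $O(\bar\alpha h_r)=o(h_r^2)$.

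Under the second alternative, the first steps bring both points into $Z^{[i]}$ and increase their distance by at most $2L\bar\alpha$. Interpolate the remaining iterates linearly, with cumulative step-size as time. This gives $L$-Lipschitz curves $u$ and $u'$.

On each piece, $-\dot u=D+\nu$. Here $D$ is a value of $F^{[i]}$ at the left endpoint, $\nu$ is normal to $Z^{[i]}$ at the right endpoint, and $\|\nu\|\le2L$. The same holds for $u'$. The endpoints are within $L\bar\alpha$ of the current point. Monotonicity of $F^{[i]}$ and of the normal cone therefore gives
$$\frac d{ds}\|u-u'\|^2\le24L^2\bar\alpha\quad\text{almost everywhere}.$$
By (S1), the durations of the curves differ by $o(h_r^2)$. Since $K$ is bounded and $\bar\alpha=o(h_r^2)$, the total increase is $o(h_r^2)$. ∎

We finish the proof with three claims. Fix $\tau>0$, and let $s_r$ be the least multiple of $Q$ with $s_rh_r\ge\tau$. When $j$ and $j+s_r$ lie in stage $r$, put
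$$\Delta_j=\mathbf z_{j+s_r}-\mathbf z_j.$$
Call $j$ *interior* if $j+2^r+s_r$ also lies in that stage. Note that $2^r$ windows of stage $r$ make one unit of clock time.

**Claim 1.** For every $\varepsilon>0$ there is $c>0$ such that, for all large $r$ and all interior $j$ of stage $r$,
$$\|\Delta_{j+2^r}\|^2\le\max\{2\varepsilon,\ \|\Delta_j\|^2-ch_r\}.\tag{12}$$

*Proof.* Lemma 5.5 and (10) give
$$\|\Delta_{j+2^r}\|^2\le\|\Delta_j\|^2-\gamma\Sigma_j+o(h_r),\qquad\Sigma_j:=\sum_{l=j}^{j+2^r-1}\|\Delta_l^\perp\|^2.$$
This settles the case $\|\Delta_j\|^2<\varepsilon$. It remains to bound $\Sigma_j/h_r$ away from zero when $\|\Delta_j\|^2\ge\varepsilon$ and $r$ is large.

Suppose instead that $\Sigma_j/h_r\to0$ along a sequence of such indices with $r\to\infty$. Passing to a subsequence, assume $w_j\to u\in\Omega$. By Lemma 5.3, $\Delta_j\to\mathbf 1\otimes(S(\tau)u-u)$, so $S(\tau)u\ne u$.

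Take $\bar t$ from Lemma 5.4 and a phase $q$ with $d(q)^\perp\ne0$. Put
$$\Gamma=\dot\mu_1(\bar t+\tau)-\dot\mu_1(\bar t),\qquad c_0=|\Gamma|\,\|d(q)^\perp\|>0.$$
Let $\xi_l\in\mathbb R^N$ collect the first dual coordinates of $\Delta_l$.

Choose a small compact interval $I\subset(0,1)$ with $\bar t$ in its interior. Consider windows $l$ of phase $q$ with $t_l-t_j\in I$. By Lemmas 5.2 and 5.3, the points $v^{[i]}(k)$ in windows $l$ and $l+s_r$ lie near $S(\bar t)u$ and $S(\bar t+\tau)u$, respectively. They are as near as we wish if $I$ is small and $r$ is large. Sum (11) over the two windows and use (S1). For a fixed sufficiently small $I$ and all large $r$ in the sequence,
$$\|\xi_{l+1}-W\xi_l-h_r\Gamma d(q)\|\le c_0h_r/2.$$
Projecting onto $\mathbf 1^\perp$ gives $\|\xi_{l+1}^\perp\|+\|\xi_l^\perp\|\ge c_0h_r/2$. Hence
$$\|\Delta_{l+1}^\perp\|^2+\|\Delta_l^\perp\|^2\ge c_0^2h_r^2/8.$$
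There are at least $|I|/(2Qh_r)$ such pairs $\{l,l+1\}$. They are disjoint and all occur in $\Sigma_j$. Thus $\Sigma_j\ge c_0^2|I|h_r/(16Q)$, a contradiction. ∎

**Claim 2.** Suppose that $\liminf_rJ_rh_r^2>0$, or that the instance is Hölder regular and $\sum_rJ_rh_r^2=\infty$. Then $\Omega\subset Z^*$.

*Proof.* The function $\mathcal E(u)=N\|S(\tau)u-u\|^2$ is Lipschitz on $Z$ and non-increasing along the flow. Lemma 5.3 yields
$$\big|\|\Delta_j\|^2-\mathcal E(w_j)\big|\le C\sqrt{\rho_j},\qquad\mathcal E(w_l)\le\mathcal E(w_j)+C\sqrt{\rho_j}\quad(0\le t_l-t_j\le\tau+2).\tag{13}$$

Let $j_r$ be the first window of stage $r$. Consider the indices $j_r+s2^r$, $0\le s\le T_r$, where $T_r$ is the first $s$ giving a non-interior index. For large $r$, $T_r\ge J_rh_r/2$, and the last index is within clock time $\tau+2$ of $j_{r+1}$.

Put $U_r=\|\Delta_{j_r}\|^2$. Iterate (12) through the stage, and use (13) to pass to the next one:
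$$U_{r+1}\le\max\Big\{2\varepsilon,\ U_r-\frac c2J_rh_r^2\Big\}+C\sqrt{\rho_{j_r}}.$$
In the first case, the last term tends to zero while $J_rh_r^2$ stays bounded away from zero. In the second case, the last term is summable by Lemma 5.2, while $J_rh_r^2$ is not. In both cases $\limsup_rU_r\le2\varepsilon$.

By (12), the same asymptotic bound holds at all the indices $j_r+s2^r$. Every late window follows one of these within clock time $\tau+2$. So (13) gives $\limsup_j\mathcal E(w_j)\le2\varepsilon$. Since $\varepsilon$ and $\tau$ are arbitrary, every point of $\Omega$ is an equilibrium. ∎

**Claim 3.** Under either hypothesis of Claim 2, the schedule solves the instance.

*Proof.* Claim 2 and Lemma 5.2 give the first two limits in Definition 2.1. Then (4) gives $\hat y(k)\to p^*$. For $j\ge1$ and $k_j<k\le k_{j+1}$, the inputs in (3) telescope:
$$y^{[i]}(k)=(Wy(k_j))^{[i]}+N\big(f^{[i]}(x^{[i]}(k-1))-f^{[i]}(x^{[i]}(k_j-1))\big).$$
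The last term tends to zero by Lemma 5.2. Hence $\|y(k)^\perp\|\le\lambda\|y(k_j)^\perp\|+o(1)$, so $y(k)^\perp\to0$. This completes the proof of Theorem 4.1. ∎

### C. Proof of Corollary 4.1

*Necessity.* Let $B(k)=k^b$ in (a). In (b), let $B(k)=k/\log^ck$ and $a=1$. There is a connected partition with $k_{j+1}-k_j\asymp B(k_j)$ for large $j$. Within a block, $k\asymp k_j$. Therefore
$$H_j^2\le Ck_j^{-2a}B(k_j)^2\le C'\sum_{k_j\le k<k_{j+1}}k^{-2a}B(k).$$
The resulting series converges if $b<2a-1$ in (a), or $c>1$ in (b). Theorem 3.1 then excludes universality.

*Sufficiency.* Use (6) and $J_r=4^r$, so that $J_rh_r^2=1$.

For (a), give every window of stage $r$ the length $B_r=\lceil2^{r(2a-1)/(1-a)}\rceil$. In phase $q$, use the step-sizes $h_rd^{[i]}(q)/B_r$. Then (S1) and the first alternative of (S2) hold. Throughout stage $r\ge2$, $k\asymp4^rB_r\asymp2^{r/(1-a)}$. It follows that $\alpha^{[i]}(k)\asymp k^{-a}$ and $B_r\asymp k^{2a-1}$.

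For (b), use the step-sizes $d^{[i]}(q)/(k+1)$. End a window of stage $r$ as soon as the sum of $1/(k+1)$ over it reaches $h_r$. In stage $r\ge2$ we have $1+\log k\ge2^{r-1}$, so $1/k=o(h_r^2)$. This gives (S1) and the second alternative of (S2). The harmonic sum over stage $r$ is then $2^r(1+o(1))$, so $\log k\asymp2^r$. The windows therefore have length $\asymp kh_r\asymp k/\log k$.

Both schedules are universal by Theorem 4.1(a). ∎

## VI. Discussion

### A. Convergence rates

Convergence rates are left as future work in [1]. Suppose that Assumption 2.3 holds, that $\alpha^{[i]}(k)=O(1/k)$, and that some connected partition has $H_j\to0$. Then $\sum_{l<j}H_l=O(\log k_j)$, so $\sum_{l<j}H_l^2=o(\log k_j)$. By Theorem 3.1(a), the error on one fixed linear program is at least $k_j^{-o(1)}$. Such schedules have no polynomial rate for their iterates, even when they are universal.

### B. Mismatch alone is not sufficient

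Take $N=2$, $f^{[1]}(x)=(x-1)^2$, $f^{[2]}(x)=(x+1)^2$, $X^{[i]}=[-2,2]$ and $g\equiv-1$. Suppose that both primal estimates tend to the solution $0$.

If $\alpha^{[1]}(k)=2/(k+1)$ and $\alpha^{[2]}(k)=1/(k+1)$, the increments of $x^{[1]}+x^{[2]}$ equal $(2+o(1))/(k+1)$. This is impossible. Thus a bounded ratio of step-sizes cannot replace the balance condition in (5).

Similarly, over a period without communication, $x^{[1]}$ increases by $2+o(1)$ times the sum of its step-sizes. These sums must therefore vanish. With step-sizes of order $k^{-a}$, the silent periods must be $o(k^a)$ in this example. Hence communication can also be too rare.

## VII. Conclusion

Under Assumptions 2.2 and 2.3, the DLPDS algorithm can be universal only if its step-size mismatches over connected blocks are not square-summable. Staged schedules attain this bound and give the exact exponents of Corollary 4.1. We have not determined whether the iterates select a single point of a non-singleton optimal set. We also leave open whether periodic connectivity admits a universal schedule once square-summability is dropped.

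## VIII. Appendix

### A. The saddle-point flow

The operator $\mathcal A$ is the saddle operator of the continuous convex-concave function $\mathcal L/N$ over the compact convex set $X\times M$. It is maximal monotone [18], with domain $Z$.

By [19, Theorem 3.1], each $u\in Z$ is the initial value of a unique Lipschitz solution $S(t)u$ of $\dot w\in-\mathcal A(w)$. The maps $S(t)$ form a non-expansive semigroup. At every time, the right derivative of the solution is minus the least-norm element of $\mathcal A(S(t)u)$. Its norm is therefore at most $L$.

The equilibria are the saddle points of $\mathcal L$ over $X\times M$, and these include $Z^*$. Conversely, let $(x,\mu)$ be such a saddle point, and let $\mu^*\in D^*$. Saddle points form a product set and share the value $p^*$. Hence $\inf_X\mathcal L(\cdot,\mu)=p^*$, so $\mu\in D^*$. Moreover, $(x,\mu^*)$ is a saddle point over $X\times M$. Since $\|\mu^*\|<R$, concavity makes it a saddle point over $X\times\mathbb R^m_{\ge0}$. Thus $x\in X^*$.

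### B. A property of non-expansive maps

Every non-expansive map of a compact metric space onto itself is an isometry [20, Theorem 1.6.15].

## References

[1] M. Zhu and S. Martínez. On distributed convex optimization under inequality and equality constraints via primal-dual subgradient methods. arXiv:1001.2612. Numbering refers to this version.

[2] K. J. Arrow, L. Hurwicz, and H. Uzawa. *Studies in Linear and Non-linear Programming*. Stanford University Press, 1958.

[3] A. Nedić, A. Ozdaglar, and P. A. Parrilo. Constrained consensus and optimization in multi-agent networks. *IEEE Trans. Automatic Control*, 55(4), 2010.

[4] A. Nedić and A. Ozdaglar. Subgradient methods for saddle-point problems. *J. Optimization Theory and Applications*, 142(1), 2009.

[5] D. Mateos-Núñez and J. Cortés. Distributed saddle-point subgradient algorithms with Laplacian averaging. arXiv:1510.05169.

[6] G. M. Korpelevich. The extragradient method for finding saddle points and other problems. *Ekonomika i Matematicheskie Metody*, 12, 1976.

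[7] T.-H. Chang, A. Nedić, and A. Scaglione. Distributed constrained optimization by consensus-based primal-dual perturbation method. arXiv:1304.5590.

[8] D. Feijer and F. Paganini. Stability of primal-dual gradient dynamics and applications to network optimization. *Automatica*, 46(12), 2010.

[9] T. Holding and I. Lestas. Stability and instability in saddle point dynamics, Parts I and II. *IEEE Trans. Automatic Control*, 66(7), 2021.

[10] Y. Deng and M. Mahdavi. Local stochastic gradient descent ascent: convergence analysis and communication efficiency. arXiv:2102.13152.

[11] A. Beznosikov, V. Samokhin, and A. Gasnikov. Distributed saddle-point problems: lower bounds, near-optimal and robust algorithms. arXiv:2010.13112.

[12] H. Shugart and J. M. Altschuler. Negative stepsizes make gradient-descent-ascent converge. arXiv:2505.01423.

[13] T. Chavdarova, M. Pagliardini, S. U. Stich, F. Fleuret, and M. Jaggi. Taming GANs with Lookahead-Minmax. In *ICLR*, 2021.

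[14] R. E. Mirollo and S. H. Strogatz. Amplitude death in an array of limit-cycle oscillators. *J. Statistical Physics*, 60, 1990.

[15] A. Nedić, A. Olshevsky, A. Ozdaglar, and J. N. Tsitsiklis. On distributed averaging algorithms and quantization effects. *IEEE Trans. Automatic Control*, 54(11), 2009.

[16] M. Benaïm and M. W. Hirsch. Asymptotic pseudotrajectories and chain recurrent flows, with applications. *J. Dynamics and Differential Equations*, 8, 1996.

[17] C. M. Dafermos and M. Slemrod. Asymptotic behavior of nonlinear contraction semigroups. *J. Functional Analysis*, 13, 1973.

[18] R. T. Rockafellar. Monotone operators associated with saddle-functions and minimax problems. In *Proc. Symposia in Pure Mathematics*, 18(1), 1970.

[19] H. Brézis. *Opérateurs maximaux monotones et semi-groupes de contractions dans les espaces de Hilbert*. North-Holland, 1973.

[20] D. Burago, Y. Burago, and S. Ivanov. *A Course in Metric Geometry*. American Mathematical Society, 2001.
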